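# Adaptivity in elliptically symmetric models: a short proof through the scale score

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an elliptical model with parameterized location and scatter, an unknown density generator may or may not reduce the information on the parameters of interest. Fortunati, Delmas and Ollila gave a condition that decides between the two cases. We prove it without identifying the nuisance tangent space, computing the projection onto it, or evaluating an information matrix. The proof needs no fourth moment. It also finds the exact generators for which the condition is not necessary: they form a Kotz family that contains the Gaussian one. The identity behind the proof gives the chain of information bounds for the shape matrix as well, and settles the low-rank model in two lines.

**Index Terms:** Semiparametric models, elliptical distributions, adaptivity, shape matrix, Cramér–Rao bound.

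## I. Introduction

A parameter of a semiparametric model is called *adaptive* when ignorance of the infinite-dimensional nuisance costs no Fisher information on it [2], [3]. For Real Elliptically Symmetric (RES) distributions, that nuisance is the density generator $g$. Let the location $\boldsymbol\mu$ and the scatter matrix $\boldsymbol\Sigma$ depend on a vector of interest $\boldsymbol\gamma$ and a nuisance vector $\boldsymbol\xi$. Two situations are to be compared:

- **E1.** $\boldsymbol\xi$ is unknown and $g$ is known.
- **E2.** Both $\boldsymbol\xi$ and $g$ are unknown.

*For which parameterizations do E1 and E2 carry the same information on $\boldsymbol\gamma$?*

Bickel [2] showed that location and shape are adaptive once the scale is a nuisance. Hallin and Paindaveine [4], [5] clarified the role of the scale function. Fortunati, Delmas and Ollila collected these facts in a chain of closed-form bounds [1, Prop. V.2], and gave an adaptivity condition for arbitrary parameterizations [1, Prop. VI.1]. These are the two main results of [1], and we prove both.

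The proof of the condition in [1] identifies the tangent space of all generators by an approximation argument. It then identifies the tangent space of the normalized generators and decomposes the first space along the second, which requires fourth moments. The recent study [9] of compound Gaussian models also proceeds through a tangent space and its projection.

The closest other work is in econometrics. Hafner and Rombouts [7] and Fiorentini and Sentana [8] compute the efficient score by projection. The rank-one form of the information loss, and its vanishing for the full parameter at Kotz distributions, are known from that literature, with a univariate antecedent in [6]. So is adaptivity after an overall scale has been split off [8], [12]. We claim none of these phenomena as new.

Our contribution is a shorter argument. Like [1], we use the classical orthogonality criterion and average the score over the sphere. What then remains is a question about one function, the scale score. We answer it by testing against compactly supported perturbations of $g$. These are subject to only two linear constraints, so linear algebra turns the question into a first-order differential equation. This step replaces the description of both tangent spaces. It also shows that the necessity clause of [1, Prop. VI.1], read generator by generator, needs a correction (Remark 1).

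Sect. II recalls the orthogonality criterion, and Sect. III derives the basic identity. Sect. IV treats the shape matrix. Sect. V, which is independent of Sect. IV, proves the adaptivity condition and applies it. Two side calculations are in the Appendix.

*Notation:* The subscript $0$ marks true values, and $E$ is the expectation under the true law $P_0$. Orthogonality and the projections $\Pi(\cdot|\cdot)$ refer to $L_2(P_0)$ and act component-wise. $\mathbf K_m$ and $\mathbf D_m$ are the commutation and duplication matrices, and $\#$ is the Moore–Penrose inverse. For symmetric $\mathbf A$, the vector $\underline{\mathrm{vecs}}(\mathbf A)=\underline{\mathbf I}_m\mathbf D_m^{\#}\mathrm{vec}(\mathbf A)$ lists the lower-triangular entries other than $a_{11}$; the matrix $\underline{\mathbf I}_m$ deletes the first coordinate. $C_c^\infty$ is the space of smooth functions with compact support in $(0,\infty)$.

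## II. Score vectors and efficient information

Consider densities $p(\mathbf x|\boldsymbol\theta,g)$, with $\boldsymbol\theta=(\boldsymbol\gamma^T,\boldsymbol\xi^T)^T$ and $g$ in a given class. Let $\mathbf s_{\boldsymbol\theta}=(\mathbf s_{\boldsymbol\gamma}^T,\mathbf s_{\boldsymbol\xi}^T)^T$ be the score at the true point. The Fisher Information Matrix (FIM) $E\{\mathbf s_{\boldsymbol\theta}\mathbf s_{\boldsymbol\theta}^T\}$ has blocks $\mathbf I_{\boldsymbol\gamma}$, $\mathbf I_{\boldsymbol\gamma\boldsymbol\xi}$ and $\mathbf I_{\boldsymbol\xi}$, the last one assumed invertible. Let $\mathcal T_{\boldsymbol\xi}$ be the span of the entries of $\mathbf s_{\boldsymbol\xi}$.

A *path* with score $h$ is a family $(g_\tau)_{|\tau|<\varepsilon}$ in the class, passing through $g_0$, whose densities $p_\tau=p(\cdot|\boldsymbol\theta_0,g_\tau)$ satisfy
$$
\sqrt{p_\tau}=(1+\tau h/2)\sqrt{p_0}+o(\tau)\quad\text{in }L_2(d\mathbf x).\tag{1}
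$$
The nuisance tangent space $\mathcal T$ is the closed linear span of these scores [3]. The efficient scores in E1 and E2 are
$$
\mathbf t=\mathbf s_{\boldsymbol\gamma}-\Pi(\mathbf s_{\boldsymbol\gamma}|\mathcal T_{\boldsymbol\xi})=\mathbf s_{\boldsymbol\gamma}-\mathbf I_{\boldsymbol\gamma\boldsymbol\xi}\mathbf I_{\boldsymbol\xi}^{-1}\mathbf s_{\boldsymbol\xi},
\qquad
\bar{\mathbf s}=\mathbf s_{\boldsymbol\gamma}-\Pi(\mathbf s_{\boldsymbol\gamma}|\mathcal T_{\boldsymbol\xi}+\mathcal T).\tag{2}
$$
The efficient FIMs are $\bar{\mathbf I}(\boldsymbol\gamma_0|\boldsymbol\xi_0)=E\{\mathbf t\mathbf t^T\}$ and $\bar{\mathbf I}(\boldsymbol\gamma_0|\boldsymbol\xi_0,g_0)=E\{\bar{\mathbf s}\bar{\mathbf s}^T\}$. *Adaptivity* means that they are equal. The following criterion is classical [3, Sect. 3.4].

**Lemma II.1.** *Adaptivity holds if and only if (iff) $\mathbf t\perp\mathcal T$.*

*Proof:* Put $\mathbf p=\Pi(\mathbf t|\mathcal T_{\boldsymbol\xi}+\mathcal T)$. The entries of $\mathbf s_{\boldsymbol\gamma}-\mathbf t$ lie in $\mathcal T_{\boldsymbol\xi}$, so $\mathbf t=\bar{\mathbf s}+\mathbf p$, and this sum is orthogonal. The two FIMs thus differ by $E\{\mathbf p\mathbf p^T\}$. Since $\mathbf t\perp\mathcal T_{\boldsymbol\xi}$, we have $\mathbf p=\mathbf 0$ iff $\mathbf t\perp\mathcal T$. ∎

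## III. RES distributions and the scale score

### A. Definitions and assumptions

A RES vector $\mathbf x\in\mathbb R^m$ has density
$$
|\boldsymbol\Sigma|^{-1/2}g(\mathcal Q),\qquad \mathcal Q=(\mathbf x-\boldsymbol\mu)^T\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\mu).\tag{3}
$$
In polar coordinates, $\mathbf x=\boldsymbol\mu+\sqrt{\mathcal Q}\,\boldsymbol\Sigma^{1/2}\mathbf u$, where $\mathbf u$ is uniform on the unit sphere and independent of $\mathcal Q$.

Let $\mathcal G$ be the set of all $g:(0,\infty)\to[0,\infty)$ for which (3) integrates to one. Let $\overline{\mathcal G}\subset\mathcal G$ be the subset for which $\mathcal Q$ has mean $m$. Under $P_0$, the density of $\mathcal Q$ is $f(y)\propto y^{m/2-1}g_0(y)$. We assume throughout:

- **R1.** The generator $g_0\in\overline{\mathcal G}$ is $C^1$. With $\varphi=-2g_0'/g_0$ (set to $0$ where $g_0=0$), the constants $\alpha=E\{\mathcal Q^2\varphi^2(\mathcal Q)\}/(m(m+2))$ and $\beta=E\{\mathcal Q\varphi^2(\mathcal Q)\}/m$ are finite.
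- **R2.** The map $\boldsymbol\theta\mapsto(\boldsymbol\mu,\boldsymbol\Sigma)$ is differentiable at $\boldsymbol\theta_0$, the matrix $\boldsymbol\Sigma_0$ is positive definite, and $\mathbf I_{\boldsymbol\xi}$ is invertible.

These follow from the assumptions of [1], where a full-rank Jacobian ensures invertibility (see (12)). The further assumption $E\{\mathcal Q^2\}<\infty$ of [1] is not needed.

### B. The basic identity

Define the *scale score* $\rho(y)=(y\varphi(y)-m)/(2m)$. As $g_0\ge0$, its derivative vanishes at its zeros, so $\varphi g_0=-2g_0'$ everywhere. Hence
$$
(yf(y))'=-m\,\rho(y)f(y),\qquad y>0.\tag{4}
$$
In particular $E\{\rho^2(\mathcal Q)\}>0$, because no density is proportional to $1/y$.

Let dots denote derivatives at $\boldsymbol\theta_0$ in a direction $\mathbf v$, and put
$$
\mathbf w=\boldsymbol\Sigma_0^{-1/2}\dot{\boldsymbol\mu},\qquad
\mathbf P=\boldsymbol\Sigma_0^{-1/2}\dot{\boldsymbol\Sigma}\boldsymbol\Sigma_0^{-1/2},\qquad
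\mathbf P_\circ=\mathbf P-m^{-1}\mathrm{tr}(\mathbf P)\mathbf I_m .
$$
The derivative of $\ln|\boldsymbol\Sigma|$ is $\mathrm{tr}(\mathbf P)$, and $\dot{\mathcal Q}=-2\sqrt{\mathcal Q}\,\mathbf u^T\mathbf w-\mathcal Q\,\mathbf u^T\mathbf P\mathbf u$. So (3) gives
$$
\mathbf v^T\mathbf s_{\boldsymbol\theta}
=\sqrt{\mathcal Q}\,\varphi(\mathcal Q)\,\mathbf u^T\mathbf w
+\tfrac12\mathcal Q\varphi(\mathcal Q)\,\mathbf u^T\mathbf P_\circ\mathbf u
+\rho(\mathcal Q)\,\mathrm{tr}(\mathbf P).\tag{5}
$$
Finally, define
$$
\mathbf b=(\mathbf b_{\boldsymbol\gamma}^T,\mathbf b_{\boldsymbol\xi}^T)^T=\nabla_{\boldsymbol\theta}\ln|\boldsymbol\Sigma(\boldsymbol\theta_0)|,
\qquad
\mathbf a=\mathbf b_{\boldsymbol\gamma}-\mathbf I_{\boldsymbol\gamma\boldsymbol\xi}\mathbf I_{\boldsymbol\xi}^{-1}\mathbf b_{\boldsymbol\xi}.\tag{6}
$$

**Lemma III.1.** *For every square-integrable $h(\mathcal Q)$,*
$$
E\{\mathbf t\,h(\mathcal Q)\}=\mathbf a\;E\{\rho(\mathcal Q)h(\mathcal Q)\}.\tag{7}
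$$
*Consequently, for any class of generators:*

1. *adaptivity holds iff $\mathbf a=\mathbf 0$ or $\rho(\mathcal Q)\perp\mathcal T$;*
2. *if $\rho(\mathcal Q)\in\mathcal T_{\boldsymbol\xi}$, then $\mathbf a=\mathbf 0$.*

*Proof:* Since $E\{\mathbf u\}=\mathbf 0$ and $E\{\mathbf u\mathbf u^T\}=\mathbf I_m/m$, the first two terms of (5) have mean zero given $\mathcal Q$. Thus $E\{\mathbf s_{\boldsymbol\theta}|\mathcal Q\}=\mathbf b\,\rho(\mathcal Q)$, and (2) yields (7).

Each $p_\tau$ in (1) is a function of $\mathcal Q$, hence so is every element of $\mathcal T$. Claim 1 now follows from (7) and Lemma II.1. For claim 2, take $h=\rho$ in (7) and use $\mathbf t\perp\mathcal T_{\boldsymbol\xi}$. ∎

The parameterization enters (7) only through the first factor, and the class of generators only through the second.

## IV. Information bounds for location and shape

Let $m\ge2$, and let $S>0$ be a scale function: it is homogeneous of order one and differentiable, with $\partial S/\partial[\boldsymbol\Sigma]_{11}\ne0$ and $S(\mathbf I_m)=1$. Write $s=S(\boldsymbol\Sigma)$ and $\mathbf V=\boldsymbol\Sigma/s$. As in [1], [4], we use the coordinates $\boldsymbol\gamma=(\boldsymbol\mu^T,\underline{\mathrm{vecs}}(\mathbf V)^T)^T$ and $\xi=s$.

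Let $\mathrm{CRB}(\mathbf V|\cdot)$ be the shape block of the inverse efficient FIM, with the unknown nuisance terms listed after the bar. We write SCRB in the semiparametric cases. The symbol $g$ refers to the model with scatter matrix $\mathbf V$ and generator free in $\mathcal G$. The symbol $\bar g$ refers to a generator free in $\overline{\mathcal G}$, and $\boldsymbol\zeta$ indexes a smooth parametric family in $\overline{\mathcal G}$ through $g_0$.

**Proposition IV.1** ([1, Prop. V.2]). *Let $\mathbf L=\underline{\mathbf I}_m\mathbf D_m^{\#}\big[\mathbf I_{m^2}-\mathrm{vec}(\mathbf V_0)\nabla^T_{\mathrm{vec}(\boldsymbol\Sigma)}S(\boldsymbol\Sigma_0)\big]$. Then*
$$
\begin{aligned}
\mathrm{SCRB}(\mathbf V|g)&=\mathrm{SCRB}(\mathbf V|s,\bar g)=\mathrm{CRB}(\mathbf V|s,\boldsymbol\zeta)=\mathrm{CRB}(\mathbf V|s)\\
&=\alpha^{-1}\mathbf L(\mathbf I_{m^2}+\mathbf K_m)(\mathbf V_0\otimes\mathbf V_0)\mathbf L^T .
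\end{aligned}\tag{8}
$$
*The corresponding bounds for $\boldsymbol\mu$ all equal $\beta^{-1}\boldsymbol\Sigma_0$. The matrix (8) equals the bound with known scale and generator at every $\boldsymbol\Sigma_0$ iff $S(\boldsymbol\Sigma)=|\boldsymbol\Sigma|^{1/m}$.*

*Proof:* By (5), the score of $s$ is $m\rho(\mathcal Q)/s_0$. Lemma III.1 gives $\mathbf a=\mathbf 0$, and with it the second and third equalities. Moreover,
$$
\mathbf s_{\boldsymbol\gamma}=\mathbf t+\mathbf b_{\boldsymbol\gamma}\,\rho(\mathcal Q),\qquad E\{\mathbf t|\mathcal Q\}=\mathbf 0.\tag{9}
$$

The class $\mathcal G$ is closed under rescaling, so the first model amounts to fixing $s=s_0$ and letting the generator range over $\mathcal G$. By (9), its efficient score is again $\mathbf t$, provided its tangent space contains $\rho(\mathcal Q)$. The paths $g_0[1+\tau(h-E\{h(\mathcal Q)\})]$, with $h\in C_c^\infty$, have scores dense among the centered square-integrable functions of $\mathcal Q$. It remains to see that $\rho(\mathcal Q)$ is centered. By (4), $yf(y)$ has limits at $0$ and $\infty$. Both vanish because $f$ is integrable, and integrating (4) gives $E\{\rho(\mathcal Q)\}=0$.

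The closed forms are computed in Appendix A.1.

Lastly, (9) gives $\mathbf I_{\boldsymbol\gamma}=\bar{\mathbf I}(\boldsymbol\gamma_0|s_0)+E\{\rho^2(\mathcal Q)\}\mathbf b_{\boldsymbol\gamma}\mathbf b_{\boldsymbol\gamma}^T$. Both FIMs are block diagonal, since the location score is odd in $\mathbf u$ and the other scores are even. So the shape bounds agree iff $\mathbf b_{\boldsymbol\gamma}=\nabla_{\boldsymbol\gamma}\ln|\mathbf V|$ vanishes. The set $\{S=1\}$ contains $\mathbf I_m$ and is connected, being the image of the positive definite cone under $\boldsymbol\Sigma\mapsto\mathbf V$. The gradient therefore vanishes everywhere iff $|\mathbf V|\equiv1$, that is, iff $S(\boldsymbol\Sigma)=|\boldsymbol\Sigma|^{1/m}$. ∎

## V. General parameterizations of location and scatter

### A. The adaptivity condition

Let the generator range over $\overline{\mathcal G}$, and let $\mathbf J_{\boldsymbol\gamma}$ and $\mathbf J_{\boldsymbol\xi}$ be the Jacobians of $\mathrm{vec}(\boldsymbol\Sigma)$ at $\boldsymbol\theta_0$. Then (6) reads
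$$
\mathbf a=\big(\mathbf J_{\boldsymbol\gamma}^T-\mathbf I_{\boldsymbol\gamma\boldsymbol\xi}\mathbf I_{\boldsymbol\xi}^{-1}\mathbf J_{\boldsymbol\xi}^T\big)\mathrm{vec}(\boldsymbol\Sigma_0^{-1}),
$$
so $\mathbf a=\mathbf 0$ is exactly Condition VI.1 of [1].

**Proposition V.1.** *Under R1 and R2, the equality $\bar{\mathbf I}(\boldsymbol\gamma_0|\boldsymbol\xi_0,g_0)=\bar{\mathbf I}(\boldsymbol\gamma_0|\boldsymbol\xi_0)$ holds iff $\mathbf a=\mathbf 0$ or $\mathcal Q$ is gamma distributed. The latter means that $g_0$ is a Kotz generator,*
$$
g_0(y)\propto y^{k-m/2}e^{-ky/m}\quad\text{for some }k>0.\tag{10}
$$

*Proof:* By Lemma III.1, it suffices to show that $\rho(\mathcal Q)\perp\mathcal T$ iff $f$ is a gamma density.

Suppose that $\rho(\mathcal Q)\perp\mathcal T$. If $h\in C_c^\infty$ satisfies
$$
\int hf\,dy=\int h\,yf\,dy=0,\tag{11}
$$
then $g_0(1+\tau h)$ is, for small $|\tau|$, a path in $\overline{\mathcal G}$ with score $h(\mathcal Q)$. Hence $\int h\,(yf)'\,dy=0$ by (4). A linear functional that vanishes on the common kernel of two others is a linear combination of them. So there are constants $k$ and $c$ such that $\int h\,[(yf)'-(k-cy)f]\,dy=0$ for all $h\in C_c^\infty$. The bracket is continuous, and therefore
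$$
(yf)'=(k/y-c)\,yf\quad\text{on }(0,\infty).
$$
This gives $f(y)\propto y^{k-1}e^{-cy}$. Integrability forces $k,c>0$, and $E\{\mathcal Q\}=m$ gives $c=k/m$.

Conversely, let $f$ be a gamma density. Then $\rho$ is affine by (4), so we need only show that the score $h$ of a path in $\overline{\mathcal G}$ is orthogonal to $\mathcal Q^j$ for $j=0,1$. By the Cauchy–Schwarz inequality,
$$
\int\mathcal Q^j\sqrt{p_0p_\tau}\,d\mathbf x\le m^j,
$$
with equality at $\tau=0$. A gamma law has a finite second moment, so by (1) the left side has derivative $E\{\mathcal Q^jh\}/2$ at $\tau=0$. This derivative vanishes because $\tau=0$ is a maximum. ∎

**Remark 1** (*Relation to [1, Prop. VI.1]*). Proposition V.1 contains the sufficiency clause of that result, and its Gaussian clause is the case $k=m/2$. Necessity is asserted there for every non-Gaussian generator. We obtain it for every generator outside (10). This includes all non-Gaussian generators with $0<g_0(0^+)<\infty$, such as the Student and generalized Gaussian ones.

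For the generators (10), necessity fails. Take $k=m/2+2$, $\boldsymbol\mu=(\xi,0,\dots,0)^T$ and $\boldsymbol\Sigma=\gamma\mathbf I_m$. This model is not Gaussian, meets all the assumptions of [1], and is adaptive, yet $a=m/\gamma_0\neq0$. As a check, (10) has $\alpha=(m^2+4k)/(m(m+2))$ and $\mathrm{Var}(\mathcal Q)=m^2/k$. With these values, the parametric and semiparametric FIMs displayed in [1, Sect. VI-A] coincide.

The necessity clause can also be read as assuming adaptivity at all non-Gaussian generators at once. In that form it holds without exception (Appendix A.2).

### B. Two examples

**Corollary V.1** ([1, Props. VI.2 and VI.3]). *Under R1 and R2, adaptivity holds in each of the following cases:*

1. *$\boldsymbol\mu=\boldsymbol\mu(\boldsymbol\gamma)$ and $\boldsymbol\Sigma=\boldsymbol\Sigma(\boldsymbol\xi)$. Both efficient FIMs then equal $\mathbf I_{\boldsymbol\gamma}$.*
2. *$\boldsymbol\mu$ does not depend on $\boldsymbol\xi$, and $\boldsymbol\Sigma$ is linear in $\boldsymbol\xi$. This includes the low-rank model $\boldsymbol\Sigma=\mathbf A(\boldsymbol\gamma)\boldsymbol\Xi\mathbf A(\boldsymbol\gamma)^T+\lambda\mathbf I_m$ with nuisance $(\boldsymbol\Xi,\lambda)$.*

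*Proof:* In case 1, $\mathbf b_{\boldsymbol\gamma}=\mathbf 0$. By (5), $\mathbf s_{\boldsymbol\gamma}$ is odd in $\mathbf u$ and $\mathbf s_{\boldsymbol\xi}$ is even, so $\mathbf I_{\boldsymbol\gamma\boldsymbol\xi}=\mathbf 0$. Thus $\mathbf a=\mathbf 0$ and $\mathbf t=\mathbf s_{\boldsymbol\gamma}$.

In case 2, the direction $\mathbf v=(\mathbf 0^T,\boldsymbol\xi_0^T)^T$ has $\mathbf w=\mathbf 0$ and $\mathbf P=\mathbf I_m$. Then (5) gives $m\rho(\mathcal Q)=\boldsymbol\xi_0^T\mathbf s_{\boldsymbol\xi}\in\mathcal T_{\boldsymbol\xi}$, and Lemma III.1 applies. ∎

**Remark 2** (*Complex data*). The real and imaginary parts of a complex elliptical vector, circular or not, form a RES vector in $\mathbb R^{2m}$. Its scatter matrix is real-linear in the complex covariance and pseudo-covariance. Corollary V.1 therefore also gives adaptivity in the complex models of [1, Sect. VII].

## VI. Conclusion

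An unknown density generator affects the efficient information only through the scale score. Adaptivity holds exactly when that score is orthogonal either to the parametric efficient score or to all admissible perturbations of the generator. The first alternative is the condition of [1], and it is automatic when the nuisance parameters can rescale $\boldsymbol\Sigma$. The second is the differential equation of the gamma densities.

## Appendix

### A.1 The closed forms in Proposition IV.1

The three terms of (5) are orthogonal: only the first is odd in $\mathbf u$, and the second has mean zero given $\mathcal Q$. For a standard normal vector $\mathbf z=\|\mathbf z\|\mathbf u$, we have $E\{(\mathbf z^T\mathbf P_\circ\mathbf z)^2\}=2\,\mathrm{tr}(\mathbf P_\circ^2)$ and $E\{\|\mathbf z\|^4\}=m(m+2)$. Their ratio is $E\{(\mathbf u^T\mathbf P_\circ\mathbf u)^2\}$. This gives the known FIM [11] in diagonal form:
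$$
E\{(\mathbf v^T\mathbf s_{\boldsymbol\theta})^2\}=\beta\|\mathbf w\|^2+\tfrac{\alpha}{2}\mathrm{tr}(\mathbf P_\circ^2)+E\{\rho^2(\mathcal Q)\}\,(\mathrm{tr}\,\mathbf P)^2.\tag{12}
$$
All three coefficients are positive, so a full-rank Jacobian makes the FIM positive definite.

In Sect. IV, $\mathbf w$ and the symmetric matrix $\mathbf P$ are free, and (12) can be inverted term by term. The bound for $\mathbf w$ is $\beta^{-1}\mathbf I_m$, so the bound for $\boldsymbol\mu$ is $\beta^{-1}\boldsymbol\Sigma_0$. Since $(\mathbf I_{m^2}+\mathbf K_m)/2$ projects onto the symmetric matrices, the bound for $\mathrm{vec}(\mathbf P)$ is
$$
\mathbf C=\alpha^{-1}(\mathbf I_{m^2}+\mathbf K_m)+\kappa\,\mathrm{vec}(\mathbf I_m)\mathrm{vec}(\mathbf I_m)^T
$$
for some scalar $\kappa$.

Differentiating $\mathbf V=\boldsymbol\Sigma/S(\boldsymbol\Sigma)$ gives $\underline{\mathrm{vecs}}(\dot{\mathbf V})=\mathbf M\,\mathrm{vec}(\mathbf P)$, with $\mathbf M=\mathbf L(\mathbf V_0^{1/2}\otimes\mathbf V_0^{1/2})$. The bound for the shape is thus $\mathbf M\mathbf C\mathbf M^T$. Rescaling $\boldsymbol\Sigma$ does not change $\mathbf V$, so $\mathbf M\,\mathrm{vec}(\mathbf I_m)=\mathbf 0$ and $\kappa$ drops out. As $\mathbf K_m$ commutes with $\mathbf V_0^{1/2}\otimes\mathbf V_0^{1/2}$, formula (8) follows. ∎

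### A.2 The second reading of the necessity clause

Suppose that adaptivity holds at every admissible non-Gaussian generator. By Proposition V.1, $\mathbf a=\mathbf 0$ at every admissible generator outside (10).

Now let $g_0$ be of the form (10), and choose a nonzero $h\in C_c^\infty$ satisfying (11). For small $\tau\ne0$, the generator $g_0(1+\tau h)$ is admissible. It lies outside (10), because it agrees with $g_0$ near $0$ but not everywhere. It differs from $g_0$ only on a fixed compact set, where it converges to $g_0>0$ in $C^1$ as $\tau\to0$. The coefficients of (12) therefore converge, and so does $\mathbf a$. Hence $\mathbf a=\mathbf 0$ at $g_0$ too. ∎

The multiplicative paths used here and in Sects. IV and V are the standard ones of semiparametric theory [3], [10].

## References

[1] S. Fortunati, J.-P. Delmas, and E. Ollila, "Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency," arXiv:2506.23213.

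[2] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, vol. 10, pp. 647–671, 1982.

[3] P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press, 1993.

[4] M. Hallin and D. Paindaveine, "Parametric and semiparametric inference for shape: the role of the scale functional," *Statistics & Decisions*, vol. 24, pp. 327–350, 2006.

[5] D. Paindaveine, "A canonical definition of shape," *Statist. Probab. Lett.*, vol. 78, pp. 2240–2247, 2008.

[6] G. González-Rivera, "A note on adaptation in GARCH models," *Econometric Reviews*, vol. 16, pp. 55–68, 1997.

[7] C. M. Hafner and J. V. K. Rombouts, "Semiparametric multivariate volatility models," *Econometric Theory*, vol. 23, pp. 251–280, 2007.

[8] G. Fiorentini and E. Sentana, "On the efficiency and consistency of likelihood estimation in multivariate conditionally heteroskedastic dynamic regression models," CEMFI Working Paper 0713, 2007, revised 2010.

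[9] J.-P. Delmas, H. Abeida, and S. Fortunati, "On the parametric and semiparametric Fisher information matrix for non-zero mean stationary spherical invariant random processes," arXiv:2609.20469, 2026.

[10] A. A. Tsiatis, *Semiparametric Theory and Missing Data*. Springer, 2006.

[11] O. Besson and Y. I. Abramovich, "On the Fisher information matrix for multivariate elliptically contoured distributions," *IEEE Signal Process. Lett.*, vol. 20, pp. 1130–1133, 2013.

[12] O. Linton, "Adaptive estimation in ARCH models," *Econometric Theory*, vol. 9, pp. 539–569, 1993.
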